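# Tight Bounds on Local Equivalence Transformations of Existentially Constrained Terms over Linear Integer Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takahata, Schöpf, Nishida, and Aoto characterize the equivalence of existentially constrained terms by a validity check that treats all bound variables at once. We ask how far this check can be broken into steps that each give new values to at most $k$ bound variables. For linear integer arithmetic with binary numerals, we determine the cost up to polynomial factors and a constant in the exponent. For every $k\ge1$, there are equivalent terms of size at most $n$ such that every derivation of one from the other by such steps contains a step of size $2^{\Omega(n/k)}$. The bound is unconditional and holds for derivations of any length, with case splitting. One of the two terms is $\mathsf f(x)$ with the constraint $\mathsf{true}$. Conversely, steps of size $n^{O(1)}2^{O(n/k)}$ suffice for all equivalent terms of size at most $n$. Hence steps of polynomial size always suffice if and only if $k=\Omega(n/\log n)$.

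## 1 Introduction

Logically constrained term rewrite systems (LCTRSs) [12] combine term rewriting with constraints over a built-in theory, such as linear integer arithmetic. Methods for proving their confluence [14] or their inductive theorems [6] operate on constrained terms, each of which denotes a set of terms. These methods often replace a constrained term by an equivalent one, that is, by one denoting the same set.

Takahata, Schöpf, Nishida, and Aoto [16] gave sound and complete characterizations of this equivalence. They bind the variables that occur only in the constraint. After a normalization, equivalence then amounts to a renaming together with the validity of
$$(\exists\vec y.\,\varphi)\Leftrightarrow(\exists\vec z.\,\psi).$$
Their results underlie subsequent work on constrained rewriting [2,17].

This criterion involves all bound variables simultaneously. The familiar equivalence transformations are more modest. They add a definition such as $z=x+y+1$, eliminate one variable, or simplify a quantifier-free constraint. A natural improvement of [16] would therefore be a complete system of such local transformations that keeps the intermediate terms small.

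In this paper, we show that no such system exists for linear integer arithmetic, and we determine what can be achieved instead. Roughly, a step is *$k$-local* if at most $k$ bound variables receive new values. It may change the constraint in any other way. The *width* of a derivation is the size of its largest step. Let $W_k(n)$ be the worst-case width needed for $k$-local derivations between equivalent terms of size at most $n$. We prove that, uniformly in $k\ge1$,
$$2^{\Omega(n/k)}\ \le\ W_k(n)\ \le\ n^{O(1)}\,2^{O(n/k)}.$$
In particular, introducing and eliminating bound variables one at a time can require exponentially large terms, whatever the order and whatever simplifications are made in between. An exponential bound also holds for sequences of steps justified by linear-arithmetic witness terms and quantifier-free validity checks.

The closest earlier results are exponential lower bounds for eliminating a block of existential quantifiers [9] and for Skolem circuits [1] in Presburger arithmetic. Both show that a single object must mention exponentially many primes. This does not bound width, because a long derivation can handle one prime after another (Example 3.5). Moreover, our hard constraint has the quantifier-free equivalent $\mathsf{true}$. The coNEXP-completeness of the $\forall\exists$-fragment [7,8] does not by itself give an unconditional width bound either, since narrow derivations may be exponentially long. Daoud and Pakhomov [5] bound the length of first-order proofs in Presburger arithmetic, using sentences that force one very large axiom.

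Our key idea is to encode a pigeonhole principle with exponentially many pigeons in the residues of one logical variable. We follow an arithmetic progression of solutions through a derivation. Each step refines the progression, and a polyhedral argument then makes its common difference small again. In this way a narrow derivation forgets residues as fast as it learns them.

Section 2 fixes notation, and Section 3 introduces local derivations. Section 4 proves the lower bound and Section 5 the upper bound.

## 2 Preliminaries

We use the notions of [16]. An *existentially constrained term* $T=\Pi X.\,s\,[\exists\vec y.\,\varphi]$ consists of a term $s$, a set $X\subseteq\mathcal V\mathsf{ar}(s)$ of *logical variables*, and a quantifier-free constraint $\varphi$ over $X$ and the *bound variables* $\vec y$. The bound variables do not occur in $s$. The term $T$ denotes the set of all $s\sigma$ such that $\sigma$ maps $X$ to values satisfying $\exists\vec y.\,\varphi$. We write $T\lesssim T'$ for inclusion of the denoted sets and $T\sim T'$ for their equality.

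The term $\mathrm{PG}(T)$ is obtained by replacing each occurrence $s|_p$ of a value or logical variable by a fresh logical variable $w_p$, conjoining the equations $s|_p=w_p$, and binding the variables of $X$.

**Proposition 2.1 ([16, Section 5]).** We have $T\sim\mathrm{PG}(T)$. Satisfiable terms $T,T'$ are equivalent if and only if, after a renaming, $\mathrm{PG}(T)$ and $\mathrm{PG}(T')$ have the same term part, the same logical variables, and logically equivalent existential constraints.

Throughout, the theory is linear integer arithmetic. Integer terms are built from variables and numerals by addition, subtraction, and multiplication by numerals. Constraints are Boolean combinations of *comparisons* $t\le t'$, $t<t'$, $t=t'$ and *congruences* $t\equiv_c t'$, where the modulus $c$ is a positive numeral. Logical variables, bound variables, and values in term parts have the integer sort. Boolean bound variables can be simulated by variables with values $0$ and $1$.

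Logarithms are binary. A numeral $c$ has size $1+\lceil\log(|c|+1)\rceil$, and every other symbol has size $1$. The size $|T|$ is $|s|+|\varphi|$.

The truth value of a comparison depends only on the sign of the affine form $t-t'$. The *matrix* of a constraint has one row for each comparison, listing the coefficients of this form, including the constant.

**Lemma 2.2.** Let $\varphi$ have size $S$. Its matrix has at most $S$ rows. The $\ell_1$-norms of the rows, the absolute values of the minors, and the product of the moduli in $\varphi$ are all at most $2^S$.

*Proof.* By induction on terms, a comparison of size $e$ yields a row of norm at most $2^e$. A minor is bounded by the product of the norms of its rows, and different comparisons are disjoint subterms of $\varphi$. The bound on the moduli follows from the size of numerals. ∎

Negating or repeating rows creates no new absolute values of nonzero minors. We also need the following standard facts.

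**Proposition 2.3 ([15, Chapters 8 and 17]; (3) is from [4]).** Let $C$ be an integer matrix with $r$ columns, and let $d$ be an integer vector.

1. If $Cz\le d$ has a rational solution, then it has a solution $z$ such that $ez$ is integral, where $e$ is $1$ or the absolute value of a nonzero minor of $C$.
2. If some coordinate is unbounded from above on the solutions of $Cz\le d$, then $Cz\le0$ has a rational solution in which that coordinate is $1$.
3. If $Cz\le d$ has an integer solution and all minors of $C$ have absolute value at most $\Delta\ge1$, then every rational solution is within $\ell_\infty$-distance $r\Delta$ of an integer solution.
4. If $Cz\le d$ has an integer solution, then it has one whose bit length is polynomial in that of $C$ and $d$.

## 3 Local Derivations

In this section, we define the steps that we study. The definition is semantic, so that the lower bound does not depend on a particular list of rules.

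**Definition 3.1 (Solutions).** A *solution* of $\Pi X.\,s\,[\exists\vec y.\,\varphi]$ is a map $\sigma\colon X\cup\{\vec y\}\to\mathbb Z$ that satisfies $\varphi$. Its *instance* is the term $s\sigma$. We identify solutions with integer vectors.

**Definition 3.2 (Local Steps).** We write $T\rhd_kT_1,\dots,T_r$, and call this a *$k$-local step*, if there is a finite set $F\subseteq\mathbb Z$ with the following property. For every solution $\sigma$ of $T$, there are an index $i$ and a solution $\gamma$ of $T_i$ such that

1. the instances of $\sigma$ and $\gamma$ are equal up to renaming, and
2. at most $k$ bound variables of $T_i$ are *new*, meaning that their value under $\gamma$ lies neither in $F$ nor in the range of $\sigma$.

The *size* of the step is $|T|+|T_1|+\dots+|T_r|$.

Which variables are new may depend on $\sigma$. There is no bound on the size of $F$, so variables with a bounded range never need to count towards $k$.

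**Definition 3.3 (Derivations and Width).** A *$k$-local derivation* of $T\lesssim T'$ is a finite tree of existentially constrained terms. Its root is $T$, all its leaves are $T'$, and each inner node forms a $k$-local step with its children. Its *width* is the largest size of a step. It is *linear* if it does not branch.

We let $W_k(n)$ be the least number such that, whenever $T\sim T'$ and $|T|,|T'|\le n$, there is a $k$-local derivation of $T\lesssim T'$ of at most this width.

A constrained term denotes exactly the substitution instances of the instances of its solutions. Thus a derivation does prove $T\lesssim T'$. In a linear derivation between equivalent terms, all terms are equivalent, so every step is an equivalence transformation.

**Lemma 3.4.** The following are local steps.

1. $T\rhd_0\mathrm{PG}(T)$, $\ \mathrm{PG}(T)\rhd_0T$, and $T\rhd_0T'$ for a renamed variant $T'$ of $T$.
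2. $\Pi X.\,s\,[\exists\vec y,\vec u.\,\varphi]\rhd_k\Pi X.\,s\,[\exists\vec y,\vec v.\,\psi]$, if $\vec v$ has at most $k$ variables and $\varphi\Rightarrow\exists\vec v.\,\psi$ is valid.
3. $\Pi X.\,s\,[\exists\vec y.\,\varphi]\rhd_0\Pi X.\,s\,[\exists\vec z.\,\psi]$, if $\varphi\Rightarrow\psi\theta$ is valid for some $\theta\colon\{\vec z\}\to X\cup\{\vec y\}\cup\mathbb Z$.
4. Splitting a constraint $\varphi$ into $\varphi\land\chi_1,\dots,\varphi\land\chi_r$, where the $\chi_i$ are exhaustive cases over the logical and bound variables. This step is $0$-local.

*Proof.* In (1) and (4), all bound variables keep their values. In (2), only $\vec v$ receives new values. In (3), give each $z$ the value of $z\theta$, and let $F$ contain the numerals in the range of $\theta$. ∎

Item (2) includes the criterion of [16] applied to $k$ bound variables at a time, with the others held fixed. For $k=1$, it covers the introduction of a definition and every method of eliminating one variable. It also covers any fixed finite set of rules that replace a conjunct $\exists\vec u.\,\alpha$ by an equivalent conjunct $\exists\vec v.\,\beta$, with $k$ depending only on the rules.

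Our examples use the standard encoding of multiplication by a bounded variable (cf. [8,9]). Let $\mathrm{Div}_\ell(a,u)$ be the following constraint of size $O(\ell)$, where $q$, $a_i$, $u_i$ are fresh bound variables:
$$a_0=0\land u_0=0\land a_\ell=a\land u_\ell=u\land\bigwedge_{i<\ell}\ \bigvee_{\varepsilon\in\{0,1\}}(a_{i+1}=2a_i+\varepsilon\land u_{i+1}=2u_i+\varepsilon q).$$
It forces $u_i=a_iq$ for all $i$. Hence, for $0<a<2^\ell$, it can be satisfied if and only if $a$ divides $u$.

**Example 3.5.** The subsumption
$$\Pi\{x,a\}.\,\mathsf g(x,a)\,[0<a<2^\ell]\ \lesssim\ \Pi\{x,a\}.\,\mathsf g(x,a)\,[\exists\vec z.\ 1\le a'\le a\land\mathrm{Div}_\ell(a,x+a')]$$
has a $1$-local derivation of width $O(\ell)$. Split off the cases $a=1,2,\dots$ one at a time, keeping only the current lower and upper bound on the remaining branch. In the case $a=c$, introduce $a'$ by $1\le a'\le c\land x+a'\equiv_c0$. Then introduce $q$ by $cq=x+a'$, and then the $a_i$ and $u_i$ one by one.

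In contrast, an expression for $a'$ that uses linear operations, conditionals, and division by numerals has size $\Omega(2^\ell)$, by the periodicity argument of [1,9]. Let $m$ be the product of its divisors and moduli, and fix $a$. Along $x=mj$, the expression is eventually affine in $j$, and hence eventually constant. Thus every $a<2^\ell$ divides $m$.

## 4 A Lower Bound on the Width

Fix an odd prime $P=2H+1$, and let $\ell=\lceil\log P\rceil$. Let $\mathsf f$ be a unary term symbol.

**Definition 4.1 (Pigeonhole Terms).** Let $\pi_P$ be the constraint
$$H<a<b\le P\ \land\ 1\le a'\le a\ \land\ 1\le b'\le b\ \land\ \mathrm{Div}_\ell(a,x+a')\ \land\ \mathrm{Div}_\ell(b,x+b')\ \land\ a'\equiv_Hb'.$$
We put $U=\Pi\{x\}.\,\mathsf f(x)\,[\mathsf{true}]$ and $T_P=\Pi\{x\}.\,\mathsf f(x)\,[\exists\vec z.\,\pi_P]$, where $\vec z$ lists all variables of $\pi_P$ except $x$.

Let $I=\{H+1,\dots,P\}$. For $a\in I$ and $v\in\mathbb Z$, there is a unique $a'\in\{1,\dots,a\}$ such that $a\mid v+a'$. Let $h_a(v)$ be its residue modulo $H$. We regard $h_a(v)$ as the hole of the pigeon $a$. It depends only on $v\bmod a$.

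**Lemma 4.2.** We have $U\sim T_P$ and $|T_P|=O(\log P)$.

*Proof.* The set $I$ has $H+1$ elements. For each $v$, there are therefore $a<b$ in $I$ with $h_a(v)=h_b(v)$. Thus $\exists\vec z.\,\pi_P$ is valid. The size bound is clear. ∎

Let $Q$ be the product of the composite numbers in $I$, and let $R$ be the product of the primes in $I$. A prime $p\in I$ divides no other element of $I$, because $2p>P$. Hence $Q$ and $R$ are coprime. For $D\ge1$, put
$$I_D=\{a\in I : a\mid QD\}.$$
This set consists of the composite elements of $I$ and those primes in $I$ that divide $D$.

**Definition 4.3 (Safe Pairs).** A pair $(v,D)$ with $v\in\mathbb Z$ and $D\ge1$ is *safe* if the residues $h_a(v)$, $a\in I_D$, are pairwise distinct.

**Example 4.4.** For $P=7$, we have $H=3$, $I=\{4,5,6,7\}$, $Q=24$, and $R=35$. At $v=0$, the holes of $4,5,6,7$ are $1,2,0,1$. Thus $(0,5)$ is safe and $(0,7)$ is not. The pair $(96,7)$ is safe, since $h_7(96)=2$. No pair $(v,35)$ is safe.

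**Lemma 4.5.**

1. The pair $(0,1)$ is safe.
2. If $(v,D)$ is safe, $v'\equiv v\pmod{QD}$, and $D'\mid D$, then $(v',D')$ is safe.
3. If $(v,D)$ is safe, $D\mid E$, and $1\le E<R$, then $(v',E)$ is safe for some $v'\equiv v\pmod{QD}$.

*Proof.* (1) We have $h_a(0)=a\bmod H$. Since $P$ is prime, $I_1\subseteq\{H+1,\dots,2H\}$.

(2) We have $I_{D'}\subseteq I_D$, and $h_a(v')=h_a(v)$ for all $a\in I_D$.

(3) Since $E<R$, some prime of $I$ does not divide $E$. Hence $|I_E|\le H$, and the injection $a\mapsto h_a(v)$ on $I_D$ extends to an injection of $I_E$ into the residues modulo $H$. Every $p\in I_E\setminus I_D$ is a prime that does not divide $QD$. Let $c_p\in\{1,\dots,H\}$ represent the residue assigned to $p$. By the Chinese remainder theorem, there is $v'\equiv v\pmod{QD}$ with $v'\equiv-c_p\pmod p$ for all these $p$. As $c_p<p$, we get $h_p(v')=c_p\bmod H$. ∎

We call a term *unary* if it has the form $\Pi\{x\}.\,\mathsf f(x)\,[\exists\vec y.\,\varphi]$, and we always name its logical variable $x$. A term whose solutions have two different instances $\mathsf f(v)$ and $\mathsf f(v')$, with $v,v'\in\mathbb Z$, is necessarily unary.

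**Definition 4.6 (Rays).** A *ray* of a unary term is a pair $(\sigma,\delta)$ of integer vectors such that $\delta(x)>0$ and $\sigma+j\delta$ is a solution for every $j\in\mathbb N$. Its *stride* is $\delta(x)$. The ray is *safe* if $(\sigma(x),\delta(x))$ is safe.

**Lemma 4.7.** The term $T_P$ has no safe ray.

*Proof.* Let $(\sigma,\delta)$ be a ray, and put $v=\sigma(x)$ and $D=\delta(x)$. The variables $a,b,a',b'$ are bounded, so they are constant along the ray. Since $a$ divides both $v+a'$ and $v+D+a'$, it divides $D$. Likewise, $b\mid D$. Thus $a$ and $b$ are distinct elements of $I_D$ with $h_a(v)=h_b(v)$. ∎

The next lemma transports rays across a step. It provides two directions. The first has a stride that can be named before the solution is chosen. The second has a stride that is small regardless of the original ray.

**Lemma 4.8.** Let $k\ge1$, and let $T\rhd_kT_1,\dots,T_r$ be a step of size at most $S$ with $T$ unary. There is a positive integer $M\le2^{S+S^{2k+1}}$ with the following property. For every ray $(\sigma,\delta)$ of $T$ with stride $D$ and every infinite $J\subseteq\mathbb N$, there are a unary $T_i$ and integer vectors $\gamma,\eta,\eta'$ such that

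1. $\gamma(x)=\sigma(x)+jD$ for some $j\in J$,
2. $\eta(x)=DM$ and $0<\eta'(x)\le4^S$, and
3. $\gamma+t\eta+t'\eta'$ is a solution of $T_i$ for all $t,t'\in\mathbb N$.

*Proof.* Let $m$ be the product of all moduli in $T_1,\dots,T_r$. In the matrices of these terms, consider the nonzero minors of order at most $k$ formed from columns of variables. Let $L$ be the product of their absolute values. The matrices have at most $S$ rows altogether, and each has at most $S$ columns of variables. So there are at most $S^{2k}$ such minors. By Lemma 2.2, $m\le2^S$, and $M=mL$ satisfies the stated bound.

For each $j\in J$, apply Definition 3.2 to $\sigma+j\delta$ to obtain a solution $\gamma_j$ of some $T_i$. Record the following data:

- the index $i$ and the set of new variables;
- for each other bound variable, an element of $F$ or a variable of $T$ that supplies its value;
- the signs at $\gamma_j$ of the affine forms of all comparisons in $T_i$.

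There are finitely many possible records, so we may shrink $J$ to an infinite set on which the record is constant. Then $T_i$ is unary, and $\gamma_j(x)=\sigma(x)+jD$. Listing the new variables last, we have
$$\gamma_j=(\alpha+j\beta,\ w_j)\qquad(j\in J).$$
Here $\alpha,\beta$ are fixed integer vectors with $\beta(x)=D$, and $w_j$ has at most $k$ entries. Let $\gamma$ be any one of the $\gamma_j$. This gives (1).

Express the recorded signs as a system $Cz\le d$, writing $g\ge1$, $g\le-1$, or $0\le g\le0$ for each form $g$. Every $\gamma_j$ satisfies this system. Call an integer vector $\zeta$ *admissible* if $C\zeta\le0$ and all its entries are divisible by $m$. Adding an admissible vector to $\gamma$ changes the truth value of no comparison and no congruence. Sums of admissible vectors are admissible. It therefore suffices to find admissible vectors $\eta,\eta'$ satisfying (2).

Write $C=(C_0\ C_1)$, where $C_1$ consists of the columns of the new variables. The system
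$$j\,C_0\beta+C_1w\le d-C_0\alpha$$
in the unknowns $j,w$ has solutions with arbitrarily large $j$. By Proposition 2.3(2), the system $C_1w\le-C_0\beta$ has a rational solution. As $C_1$ has at most $k$ columns, all its nonzero minors divide $L$. By Proposition 2.3(1), we can choose the solution $w$ so that $Lw$ is integral. Then $\eta=M\cdot(\beta,w)$ is admissible, and $\eta(x)=DM$.

In particular, $Cz\le0$ has a rational solution with $z(x)=1$. Move the column of $x$ to the right-hand side, and apply Proposition 2.3(1) again. By Lemma 2.2, we obtain such a solution $z$ and an integer $1\le e\le2^S$ for which $ez$ is integral. Then $\eta'=mez$ is admissible, and $\eta'(x)=me\le4^S$. ∎

We can now prove the lower bound.

**Theorem 4.9.** For every sufficiently large prime $P$ and every $k\ge1$, each $k$-local derivation of $U\lesssim T_P$ has width at least $P^{1/(2k+2)}$.

*Proof.* By the prime number theorem, $\ln R=(\frac12+o(1))P$. Let $P$ be large enough that $\log R\ge P/2$. Suppose that a derivation has width $S$ with $S^{2k+2}<P$. Since $S\ge4$,
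$$5S+S^{2k+1}\le2S^{2k+1}\le S^{2k+2}/2<\log R.$$
Hence every number $M$ supplied by Lemma 4.8 satisfies
$$16^SM<R.\tag{$*$}$$

We claim that if an inner node is unary and has a safe ray of stride at most $4^S$, then the same holds for one of its children.

Let $(\sigma,\delta)$ be such a ray. Put $v=\sigma(x)$ and $D=\delta(x)$, and take $M$ for the step at this node. By $(*)$ and Lemma 4.5(3), there is $v'\equiv v\pmod{QD}$ such that $(v',DM)$ is safe. Since $D\mid v'-v$, the set
$$J=\{j\in\mathbb N : v+jD\equiv v'\pmod{QDM}\}$$
is infinite. Lemma 4.8 yields $T_i,\gamma,\eta,\eta'$. By Lemma 4.5(2), the pair $(\gamma(x),DM)$ is safe.

Put $D'=\eta'(x)$. By $(*)$, we have $DMD'<R$. A second use of Lemma 4.5(3) gives $v''\equiv\gamma(x)\pmod{QDM}$ such that $(v'',DMD')$ is safe. After adding a multiple of $QDMD'$, we may assume $v''\ge\gamma(x)$. Then $v''=\gamma(x)+tDM$ for some $t\in\mathbb N$. Thus $(\gamma+t\eta,\ \eta')$ is a ray of $T_i$ that starts at $x=v''$ and has stride $D'\le4^S$. It is safe by Lemma 4.5(2). This proves the claim.

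The root $U$ has a safe ray of stride $1$ by Lemma 4.5(1). As the derivation is finite, some leaf has a safe ray. This contradicts Lemma 4.7. ∎

Maintaining a small partial matching is the usual adversary strategy for the propositional pigeonhole principle [3,13]. Storing information in the residues of one integer is also a known technique [1,8]. The additional ingredient here is Lemma 4.8, which lets the adversary forget residues in the presence of arbitrary intermediate constraints.

We next consider steps that a quantifier-free solver can check. *Extended* terms and constraints may also use if-then-else, absolute values, and $\mathsf{div}$ and $\mathsf{mod}$ by positive numerals. Shared subterms are counted once, with a factor, divisor, or modulus counted as part of its operation symbol.

A *witnessed step* from $\Pi\{x\}.\,\mathsf f(x)\,[\exists\vec y.\,\varphi]$ to $\Pi\{x\}.\,\mathsf f(x)\,[\exists\vec z.\,\psi]$, where $\varphi,\psi$ are extended constraints, is a substitution $\theta$ from $\vec z$ to extended terms over $x,\vec y$ such that $\varphi\Rightarrow\psi\theta$ is valid. Its size is $|\varphi|+|\psi|+|\theta|$. It may give new values to all bound variables.

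**Corollary 4.10.** Every sequence of witnessed steps from $U$ to $T_P$ contains a step of size $\Omega(P^{1/4})$.

*Proof.* Given an extended constraint $\varphi$, name each non-variable subterm by a fresh bound variable, using $0$ and $1$ for truth values. Each name is defined from the names of the arguments by an ordinary constraint. For example, $w=u\mathbin{\mathsf{div}}c$ is defined by $cw\le u<cw+c$. Let $\varphi^\circ$ be the conjunction of these definitions and the assertion that the name of $\varphi$ is $1$. Its size is $O(|\varphi|)$.

Consider a witnessed step from $\varphi$ to $\psi$. Starting from $\varphi^\circ$, add the definitions for the subterms of $\theta$ and $\psi\theta$ one at a time. These steps are $1$-local by Lemma 3.4(2). Then pass to $\psi^\circ$ by Lemma 3.4(3). The steps from $\mathsf{true}$ to $\mathsf{true}^\circ$ and from $\pi_P^\circ$ to $\pi_P$ are $0$-local. Thus witnessed steps of size at most $S$ yield a $1$-local derivation of width $O(S)$, and Theorem 4.9 applies. ∎

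For a sequence of length one, this is a lower bound on Skolem circuits, as in [1]. The corollary shows that the exponential bound survives any number of intermediate constraints.

**Example 4.11.** The obstruction already arises in a single rewrite step. With the rule $\mathsf f(x)\to\mathsf c\ [\pi_P]$, the constrained term $\mathsf f(x)\,[x=x]$ is reducible in the sense of [12], because it is equivalent to $\mathsf f(x)\,[\pi_P]$. The rule applies directly to $\mathsf f(x)\,[\chi]$ only if $\chi\Rightarrow\pi_P\theta$ is valid for some $\theta$ mapping $\vec z$ to values and variables of $\chi$. By Lemma 3.4(3), this is a $0$-local step to $T_P$. Hence every sequence of $k$-local transformations from $U$ that makes the rule applicable contains a term of size at least $(P^{1/(2k+2)}-|T_P|)/2$.

## 5 A Matching Upper Bound

In this section, we show that the exponent $n/k$ suffices for all equivalent terms, with any number of logical variables. We first remove case splitting from shallow derivations.

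When the prefix $\Pi X.\,s$ is fixed, we write $\langle\chi\rangle$ for the term with constraint $\chi$ in which all variables of $\chi$ outside $X$ are bound.

**Lemma 5.1.** Suppose that a $k$-local derivation of $\langle\varphi\rangle\lesssim\langle\psi\rangle$ has height $h\ge1$ and width $S$, and that all its terms have the same prefix. Then there is a linear $k$-local derivation of width $O(hS)$.

*Proof.* Rename the bound variables of different nodes apart, and traverse the tree depth first. Represent the stack $\chi_1,\dots,\chi_p$ of pending nodes by $\langle\chi_1\lor\dots\lor\chi_p\lor\psi\rangle$. The stack consists of the root, or of children of nodes on one branch. So this term has size $O(hS)$.

Begin with $\langle\varphi\rangle\rhd_0\langle\varphi\lor\psi\rangle$. If $\chi_1$ is an inner node, replace it by its children. For a solution satisfying $\chi_1$, use the original step. For a solution satisfying another disjunct, keep the values of that disjunct. In both cases, set the remaining bound variables to $0$. This step is $k$-local once $0$ is added to $F$.

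If $\chi_1$ is a leaf, it is a renamed copy of $\psi$. Deleting it is $0$-local, since its values can be copied to $\psi$. The traversal ends with $\langle\psi\rangle$. ∎

We use two published results.

**Proposition 5.2 (Kane, Lovett, and Moran [10, Corollary 1.9]).** Let $G\subseteq\mathbb Z^d$ consist of vectors of $\ell_\infty$-norm at most $w$. There is a ternary decision tree of depth $O(d\log(dw)\log|G|)$ that determines, for every $x\in\mathbb R^d$, the signs of $g\cdot x$ for all $g\in G$. Each query asks for the sign of $g\cdot x$ or $(g-g')\cdot x$ with $g,g'\in G$.

**Proposition 5.3 (Kannan and Bachem [11]).** Given a nonsingular square integer matrix $A$, one can compute in polynomial time unimodular matrices $V,V'$ such that $VAV'$ is diagonal with positive diagonal entries.

Let $\psi(\vec x,\vec z)$ be a constraint of size at most $N$ without congruences, where $\vec z$ has $r\ge1$ variables. Write the affine forms of its comparisons as
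$$g(\vec x,\vec z)=A\vec z+B\vec x+c,$$
and assume that $A$ has rank $r$. Put $\Delta=2^N$. Since $\psi$ contains only comparisons, it can be evaluated at rational points.

**Definition 5.4 (Candidates).** A *candidate* is a pair $\kappa=(J,e)$. Here $J$ is a set of $r$ rows for which $A_J$ is nonsingular, and $e\in\mathbb Z^r$ satisfies $\|e\|_\infty\le2N\Delta^2$. We put
$$\tau_\kappa(\vec x)=A_J^{-1}(e-B_J\vec x-c_J).$$
The candidate is *feasible at $\vec x$* if $\psi(\vec x,\tau_\kappa(\vec x))$ holds over the rationals.

Part (1) of the following lemma is a variant of [9, Proposition 4.1].

**Lemma 5.5.**

1. If $\psi(\vec x,\vec z)$ holds for integer vectors $\vec x,\vec z$, then some candidate $\kappa$ is feasible at $\vec x$ and has $\tau_\kappa(\vec x)\in\mathbb Z^r$.
2. There is $w=2^{O(N)}$ such that the set of candidates feasible at $\vec x$ depends only on the signs at $\vec x$ of the affine forms with integer coefficients bounded by $w$.
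3. From $\kappa$ one can compute, in time $N^{O(1)}$, positive integers $D_1,\dots,D_r$ with product at most $\Delta$ and integer affine forms $\lambda_1,\dots,\lambda_r$ with the following property. For integral $\vec x$, the vector $\tau_\kappa(\vec x)$ is integral if and only if $D_i\mid\lambda_i(\vec x)$ for all $i$.

*Proof.* (1) Fix $\vec x$. For each row $i$, impose $g_i\ge1$, $g_i=0$, or $g_i\le-1$ according to its sign at $\vec z$. This defines a polyhedron that contains $\vec z$ and on which $\psi$ holds. Since $A$ has rank $r$, the polyhedron has a vertex $\vec v$. Thus $g_J(\vec x,\vec v)\in\{-1,0,1\}^r$ for some $J$ with $A_J$ nonsingular.

By Proposition 2.3(3), the polyhedron contains an integer point $\vec z'$ within distance $r\Delta$ of $\vec v$. Put $e=g_J(\vec x,\vec z')$. By Lemma 2.2, $\|e\|_\infty\le1+r\Delta^2$. So $\kappa=(J,e)$ is a candidate, and $\tau_\kappa(\vec x)=\vec z'$.

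(2) Feasibility depends only on the signs of the forms $|\det A_J|\cdot g_i(\vec x,\tau_\kappa(\vec x))$. By Cramer's rule and Lemma 2.2, their coefficients are integers of absolute value $2^{O(N)}$.

(3) By Proposition 5.3, compute $VA_JV'=\mathrm{diag}(D_1,\dots,D_r)$. The product of the $D_i$ is $|\det A_J|\le\Delta$. Put $\lambda(\vec x)=V(e-B_J\vec x-c_J)$. Then $\tau_\kappa(\vec x)=V'\,\mathrm{diag}(D_1,\dots,D_r)^{-1}\lambda(\vec x)$, and $V'$ is unimodular. ∎

The derivation below first settles feasibility by a shallow case distinction. It then selects an integral candidate in one step. Few new values are needed because the product of the $D_i$ is small.

**Theorem 5.6.** Let $k\ge1$, and let $T\sim T'$ be terms over linear integer arithmetic of size at most $n$. There is a linear $k$-local derivation of $T\lesssim T'$ of width $n^{O(1)}2^{O(n/k)}$. The implied constants are absolute.

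*Proof.* From an unsatisfiable term, the step to any term is vacuously $0$-local. So assume that $T$ is satisfiable. By Proposition 2.1 and Lemma 3.4(1), it suffices to derive $\langle\varphi\rangle\lesssim\langle\psi\rangle$ for two equivalent terms of size $O(n)$ with the same prefix. Let $\vec x$ list their logical variables, and let their bound variables be disjoint.

In $\psi$, replace each congruence $t\equiv_ct'$ by $t-t'=cq$ with a fresh bound variable $q$, and conjoin $0\le t-t'-cq<c$ at the top level. Also conjoin $z\le0\lor0<z$ for every bound variable $z$, adding one such variable if there is none. The resulting term is equivalent to the previous one, and it leads back to it by Lemma 3.4(3). We may thus assume that $\psi$ satisfies the assumptions of Definition 5.4 and that both terms have size at most $N=O(n)$. Put
$$K=2^{\lceil3N/k\rceil}.$$
By Lemma 5.1, it suffices to construct a derivation of height $N^{O(1)}$ and width $KN^{O(1)}$. Every unsatisfiable node below is closed by a direct step to $\langle\psi\rangle$.

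*Stage 1: determining the feasible candidates.* Apply Proposition 5.2 to the point $(\vec x,1)$ and the set of all integer vectors of norm at most $w$, with $w$ from Lemma 5.5(2). The decision tree has depth $N^{O(1)}$, and its queries have size $N^{O(1)}$. Follow it by case splits.

Each branch ends in a node $\langle\varphi\land\rho\rangle$, where $\rho$ is a conjunction of comparisons over $\vec x$ of total size $N^{O(1)}$. If the node is satisfiable, then $\rho$ has an integer solution $\vec x^*$ of bit length $N^{O(1)}$, by Proposition 2.3(4). At every solution of $\rho$, the feasible candidates are those feasible at $\vec x^*$.

*Stage 2: selecting an integral candidate.* Encode candidates by bit strings of a fixed length $N^{O(1)}$. Given a code, one can test feasibility at $\vec x^*$ and compute the data of Lemma 5.5(3) in time $N^{O(1)}$. Take a Boolean circuit of polynomial size for this computation, and introduce a variable with values $0,1$ for each gate. This gives a constraint $\Gamma$ of size $N^{O(1)}$ whose solutions describe exactly the candidates feasible at $\vec x^*$. Each solution also lists the bits of the $D_i$ and of the coefficients of the $\lambda_i$. We write each coefficient as a difference of two natural numbers.

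For each bit $\varepsilon$ of a coefficient of a variable $x_j$, introduce a bound variable $y$ with the constraint
$$(\varepsilon=0\land y=0)\lor(\varepsilon=1\land y=x_j).$$
Let $\Theta$ be the conjunction of these constraints. Under $\Gamma\land\Theta$, the value $\lambda_i(\vec x)$ is given by a fixed linear term $u_i$ of size $N^{O(1)}$. Since $K$ is a power of two, $D_i$ and its base-$K$ digits $D_{i,0},\dots,D_{i,N}$ are linear terms in the bits.

With fresh bound variables $q_i$ and $p_{i,j}$, let $\Lambda_i$ be
$$\bigvee_{d=1}^{K}(D_i=d\land u_i\equiv_d0)\ \lor\ \Big(u_i=\sum_{j=0}^NK^jp_{i,j}\ \land\ \bigwedge_{j=0}^N\bigvee_{d=0}^{K-1}(D_{i,j}=d\land p_{i,j}=d\,q_i)\Big).$$
Both alternatives imply $D_i\mid u_i$, the second because it gives $u_i=D_iq_i$. The constraint
$$\chi=\rho\land\Gamma\land\Theta\land\Lambda_1\land\dots\land\Lambda_r$$
has size $KN^{O(1)}$.

We claim that $\langle\varphi\land\rho\rangle\rhd_k\langle\chi\rangle$ with $F=\{0,1\}$. Consider a solution of $\varphi\land\rho$. Its values $\vec x$ satisfy $\exists\vec z.\,\psi$. By Lemma 5.5(1), some candidate $\kappa$ is feasible at $\vec x$, hence at $\vec x^*$, and has $\tau_\kappa(\vec x)$ integral. Satisfy $\Gamma\land\Theta$ according to $\kappa$. This uses only the values $0$, $1$, and those of $\vec x$. Moreover, $D_i\mid u_i$ for every $i$.

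- If $D_i\le K$, satisfy the first alternative of $\Lambda_i$, and set $q_i$ and all $p_{i,j}$ to $0$.
- If $D_i>K$, set $q_i=u_i/D_i$ and $p_{i,j}=D_{i,j}q_i$. At most $2+\log_KD_i\le3\log_KD_i$ of these variables are nonzero.

The number of new variables is therefore at most
$$3\sum_i\log_KD_i\le3\log_K\Delta\le k,$$
which proves the claim.

*Stage 3: computing the witness.* From $\langle\chi\rangle$, split on the bits of the code, one at a time. On a satisfiable branch, this fixes a candidate $\kappa=(J,e)$. In every solution on this branch, $\tau_\kappa(\vec x)$ is integral and $\psi(\vec x,\tau_\kappa(\vec x))$ holds.

For $i=1,\dots,r$, introduce the bound variable $z_i$ by conjoining the equation $z_i=\tau_\kappa(\vec x)_i$, multiplied by $\det A_J$ to make its coefficients integral. Each of these steps is $1$-local by Lemma 3.4(2). The resulting constraint implies $\psi$, so Lemma 3.4(3) gives a step to $\langle\psi\rangle$.

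All three stages have height $N^{O(1)}$. Every node has at most three children and size $KN^{O(1)}$, as required. ∎

Together, the two theorems give the trade-off announced in the introduction.

**Theorem 5.7.** Over linear integer arithmetic, there are constants $c,C>0$ such that, for all sufficiently large $n$ and all $k\ge1$,
$$2^{cn/k}\le W_k(n)\le n^C\,2^{Cn/k}.$$
The same bounds hold if only linear derivations are allowed. In particular, $W_{k(n)}(n)$ is polynomially bounded if and only if $k(n)=\Omega(n/\log n)$.

*Proof.* By Lemma 4.2 and Bertrand's postulate, there is a prime $P=2^{\Omega(n)}$ with $|T_P|\le n$. Since $2k+2\le4k$, Theorem 4.9 gives the lower bound. Theorem 5.6 gives the upper bound. The last statement follows by taking logarithms. ∎

## 6 Conclusion

We studied how far the characterization of equivalence in [16] can be replaced by local transformations. Over linear integer arithmetic, steps with at most $k$ new values are complete for every $k\ge1$, and the worst-case width is $2^{\Theta(n/k)}$ up to polynomial factors. A system of local transformations that is complete within polynomial width must therefore be able to give new values to $\Omega(n/\log n)$ bound variables at once. The criterion of [16] does so for at most $n$, so it is within a logarithmic factor of the best possible in this respect.

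The upper bound concerns width only, and the derivations that we construct may be exponentially long. The lower bound does not cover nonlinear intermediate constraints. Nor does it cover calculi that turn a derived subsumption with many bound variables into a new rule and instantiate it later. Whether such lemmas reduce the width needed for $T_P$ is a question for future work.
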